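\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bbm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\def\dtv{d_{\mathrm{TV}}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bX{\mathbf{X}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\ind{\mathbbm{1}}
\def\mL{\mathcal{L}}
\def\mU{\mathcal{U}}
\def\pX{p_{\bX}}
\def\ppX{p'_{\bX}}
\def\ale{\textnormal{\textsc{ale}}}
\def\pd{\textnormal{\textsc{pd}}}

\begin{document}

\title{On the Robustness of Higher-Order Accumulated Local Effects: The Sharp Constants Are Euler Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Robustness of Higher-Order Accumulated Local Effects}
\institute{}
\maketitle

\begin{abstract}
Accumulated local effects (ALE) decompose a predictive model into main effects and interactions, but their robustness bounds are known for main effects only. We determine the optimal bounds at every order~$k$. A model perturbation can be amplified by the Euler zigzag number $E_k=1,1,2,5,16,61,\ldots$ and by no more. For data perturbations, the optimal constant is $2E_{k+1}+E_k$. Both grow factorially, whereas those of partial dependence do not depend on $k$. If the density is within a fixed factor of a product density, the amplification is $\sqrt{k!}$ up to exponential factors. The main step is a sharp inequality for multi-affine polynomials whose mixed derivatives vanish at arbitrary points of a cube.
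\end{abstract}

\section{Introduction}

Accumulated local effects~\cite{apley} are a common way to explain a black-box model when its features are dependent. The method assigns an effect to every set $s$ of features, and the effects add up to the model. Each is computed in two stages. First, a mixed derivative of the model is averaged conditionally and integrated. Second, the result is \emph{centered} by removing its own lower-order effects, one order at a time.

Baniecki, Casalicchio, Bischl and Biecek~\cite{source} bounded the change of ALE under data and model perturbations for $|s|=1$, and remarked that similar bounds hold for larger sets. This is so for the uncentered effect, which is the one they consider. For one feature, centering merely shifts the curve. For $k$ features, it is a recursion through $2^k-1$ different conditional distributions, in which each correction must itself be corrected. We therefore ask:
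\begin{quote}
\emph{By how much can an accumulated local effect of order $k$ amplify a perturbation of the data or of the model?}
\end{quote}
The answer is given by the number $E_k\sim\frac4\pi(\frac2\pi)^kk!$ of alternating permutations of $k$ letters (Table~\ref{tab}). Our contributions are as follows.
\begin{enumerate}
\item We write centered ALE as an integral operator and bound its kernel sharply for all feature distributions (Theorem~\ref{th:kernel}). This extends a classical inequality of interpolation theory from the interval to the cube.
\item We derive robustness bounds of every order for \emph{data perturbations} (Theorem~\ref{th:data}) and \emph{model perturbations} (Theorem~\ref{th:model}), and prove that each of their constants is optimal (Propositions~\ref{pr:data} \& \ref{pr:model}).
\item We quantify the role of feature dependence. The constant for model perturbations is at most $1$ under independence, and is $\sqrt{k!}\,e^{O(k)}$ when the density is within a fixed factor of a product (Theorem~\ref{th:weak} \& Proposition~\ref{pr:weak}).
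\end{enumerate}

\begin{table}[t]
\centering
\caption{Optimal robustness constants of ALE of order $k$.}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lrrrrrrrr}
\toprule
$k$ & 1&2&3&4&5&6&7&8\\
\midrule
data perturbation, $2E_{k+1}+E_k$ & 3&5&12&37&138&605&3042&17257\\
model perturbation, $E_k$ & 1&1&2&5&16&61&272&1385\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\subsection{Feature effects and interactions}

Partial dependence~\cite{friedman} yields interaction effects by inclusion--exclusion~\cite{popescu}, but evaluates the model away from the data. The generalized functional ANOVA~\cite{hooker} and ALE~\cite{apley} were designed to avoid this. Apley and Zhu~\cite{apley} define ALE of all orders and prove the decomposition property. In~\cite{zhu}, they build importance measures on the same ideas.

\subsection{Robustness of explanations}

Partial dependence can be manipulated by poisoning the data~\cite{fooling}. Perturbation bounds were proved for local attributions in~\cite{lin} and for global effects in~\cite{source}, the work closest to ours. We measure perturbations as in~\cite{source}: by derivatives for models, and by total variation between conditional distributions for data. Hei{\ss} et al.~\cite{heiss} analyze the bias and variance of ALE, again for one feature and without centering. Quintero et al.~\cite{quintero} show that the dependence of functional decompositions on the feature distribution can mislead comparisons between populations. We know of no earlier robustness bound for centered ALE of general order.

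\subsection{Abel--Gontcharoff interpolation}

If the derivatives of orders $0,\dots,k-1$ of a monic polynomial of degree $k$ each vanish somewhere in $[0,1]$, then its absolute value is at most $E_k$ there. The extremal zeros alternate between the endpoints. These polynomials are due to Gontcharoff~\cite{gontcharoff}, and the bound goes back to Bernstein~\cite{bernstein} and Schoenberg~\cite{schoenberg}. We borrow from this theory the alternating example and the idea of considering functions whose derivatives all keep their signs.

Multivariate Gontcharoff polynomials with arbitrary nodes were studied algebraically in~\cite{khare}. Centering leads to polynomials of this type, with one freely chosen node for each \emph{subset} of the variables. The classical bound corresponds to nodes that lie on the diagonal and depend only on the size of the subset. To our knowledge, the bound for arbitrary nodes is new.

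\section{Notation and definition of higher-order effects}

Let $\bX$ be a random vector of $p$ features, each scaled to $[0,1]$, with density $\pX$. Fix a set $s\subseteq\{1,\dots,p\}$ of size $k\ge1$. A bar denotes the complement in $\{1,\dots,p\}$, and $v+i$ stands for $v\cup\{i\}$. We write $\partial_v$ for the derivative taken once in each variable of $v$, and $\dtv$ for half of the $L^1$ distance.

\begin{assumption}\label{ass}
Feature densities are positive on $[0,1]^p$, and every model $f$ has continuous derivatives $\partial_vf$ for $v\subseteq s$.
\end{assumption}

Put $h=\partial_sf$ and $\bar h(\bz)=\bbE[h(\bz,\bX_{\bar s})\mid\bX_s=\bz]$. We write $\|\bar h\|_1=\int_{[0,1]^s}|\bar h(\bz)|\,d\bz$, so that $\|\bar h\|_1\le\|h\|_\infty$. Primes mark perturbed objects.

\begin{definition}[ALE of order $k$~\cite{apley}]\label{def:ale}
The uncentered effect of a feature set $v$ on a function $g$ is
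\[
\mL_vg(\bx_v)=\int_{[\zero,\bx_v]}\bbE\big[\partial_vg(\bz_v,\bX_{\bar v})\mid\bX_v=\bz_v\big]\,d\bz_v,
\qquad \mL_\emptyset g=\bbE\,g(\bX).
\]
With $\mL^{(r)}=\sum_{v\subseteq s,\,|v|=r}\mL_v$, the accumulated local effect of $s$ is
\[
\ale_s(\,\cdot\,;f,\pX)=(I-\mL^{(0)})(I-\mL^{(1)})\cdots(I-\mL^{(k-1)})\,\mL_sf .
\]
Derivatives of the intermediate functions are understood weakly.
\end{definition}

\begin{definition}[Entringer and Euler numbers~\cite{entringer,stanley}]
Let $E(0,0)=1$ and
\begin{equation}\label{eq:ent}
E(k,d)=\sum_{r=1}^{d}E(k-1,k-r)\qquad(k\ge1,\ 0\le d\le k).
\end{equation}
The Euler numbers are $E_k=E(k,k)$.
\end{definition}

Clearly $E(k,d)$ is nondecreasing in $d$. We will also use Andr\'e's recurrence~\cite{stanley},
\begin{equation}\label{eq:andre}
\sum_{j=0}^k\binom kjE_jE_{k-j}=2E_{k+1}\qquad(k\ge1).
\end{equation}

\section{Theoretical analysis}

Take the model $f=x_1x_2x_3$, whose uncentered third-order effect is $f$ itself. Suppose that most observations lie near $\zero$. Among the rest, if exactly one feature has an intermediate value, then the other two are near $1$. In the still rarer event that two have intermediate values, the third is near $0$. Centering then removes no pairwise terms and subtracts $x_j$ for each $j$, so that
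\[
\ale_{\{1,2,3\}}(\bx)\approx x_1x_2x_3-x_1-x_2-x_3 .
\]
This equals $-2$ at $\one$, although $f$ takes values in $[0,1]$. We show that the same alternating pattern is the worst case at every order.

\subsection{The centering kernel}

We identify a function $\Phi$ on $\{0,1\}^s$ with its multi-affine polynomial, a combination of the monomials $b^w=\prod_{j\in w}b_j$. Then $\partial_v\Phi$ is a function on $\{0,1\}^{s\setminus v}$.

A \emph{system} on $s$ is a family $\mu=(\mu_v)_{v\subseteq s}$, where $\mu_v$ is any probability distribution on $\{0,1\}^{s\setminus v}$. Put $\ell_v(\Phi)=\bbE_{\mu_v}\partial_v\Phi$. We have $\ell_w(b^w)=1$, and $\ell_v(b^w)=0$ unless $v\subseteq w$. By triangularity, there are unique polynomials $Q_w$ with $\ell_v(Q_w)=\ind\{v=w\}$. Each $Q_w$ depends only on $b_w$ and has $\partial_wQ_w=1$, and
\begin{equation}\label{eq:expand}
\Phi=\sum_{v\subseteq s}\ell_v(\Phi)\,Q_v\qquad\text{for every }\Phi .
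\end{equation}
We call $Q=Q_s$ the \emph{kernel} of the system. It is characterized by $\partial_sQ=1$ and $\ell_v(Q)=0$ for $v\subsetneq s$. This gives two hereditary properties.
\begin{description}
\item[(H1)] $Q_w$ is the kernel of the system on $w$ formed by the marginals of $\mu_v$ on $w\setminus v$, for $v\subseteq w$.
\item[(H2)] $\partial_wQ$ is the kernel of the system $(\mu_{w\cup u})_{u\subseteq s\setminus w}$ on $s\setminus w$.
\end{description}

For $\bz\in[0,1]^s$, let $\mu^{\bz}_v$ be the law of $(\ind\{z_j\le X_j\})_{j\in s\setminus v}$ given $\bX_v=\bz_v$, and let $Q^{\bz}$ be the kernel of this system.

\begin{lemma}\label{lem:rep}
With the indicator taken coordinatewise,
\[
\ale_s(\bx_s;f,\pX)=\int_{[0,1]^s}\bar h(\bz)\,Q^{\bz}\big(\ind\{\bz\le\bx_s\}\big)\,d\bz .
\]
\end{lemma}
\begin{proof}
Consider functions $g=\sum_{w\subseteq s}\int_{[\zero,\bx_w]}c_w(\bz_w)\,d\bz_w$ with bounded $c_w$. For them,
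\[
\bbE[\partial_vg(\bz_v,\bX_{\bar v})\mid\bX_v=\bz_v]
=c_v(\bz_v)+\sum_{w\supsetneq v}\int c_w(\bz_w)\,P_{v,w}(\bz_w)\,d\bz_{w\setminus v},
\]
where $P_{v,w}(\bz_w)=\bbP(\bz_{w\setminus v}\le\bX_{w\setminus v}\mid\bX_v=\bz_v)$. Centering starts from $c_s=\bar h$ and $c_v=0$ for $v\subsetneq s$. The factor $I-\mL^{(r)}$ changes only the $c_v$ with $|v|=r$, and sets them to
\[
c_v=-\sum_{w\supsetneq v}\int c_w\,P_{v,w}\,d\bz_{w\setminus v}.
\]
Write $Q^{\bz}(b)=\sum_w\gamma_w(\bz)b^w$. Since $P_{v,w}=\ell_v(b^w)$, we have $\gamma_s=1$ and $\gamma_v=-\sum_{w\supsetneq v}\gamma_wP_{v,w}$. Downward induction on $|v|$ now gives $c_v=\int\gamma_v\bar h\,d\bz_{s\setminus v}$. Substituting this into $g$ proves the claim.
\qed
\end{proof}

\begin{theorem}\label{th:kernel}
Let $Q$ be the kernel of any system on a set $s$ of size $k\ge1$. If $x,y\in\{0,1\}^s$ differ in $d$ coordinates, then
\[
|Q(x)-Q(y)|\le E(k,d).
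\]
In particular $|Q|\le E_k$ on $\{0,1\}^s$.
\end{theorem}

The proof needs two lemmas. The first shows that the nodes of an extremal system, although they may be chosen independently, satisfy a parity relation.

\begin{lemma}\label{lem:ext}
For every linear functional $\Lambda$, the maximum of $\Lambda(Q)$ over all systems on $s$ is attained at a system of point masses $\mu_v=\delta_{a_v}$ such that
\begin{enumerate}
\item[(a)] $Q$ takes its minimum and maximum at $a_\emptyset$ and $\one-a_\emptyset$, in some order;
\item[(b)] $a_{v,i}\ne a_{v+n,i}\iff a_{v,n}\ne a_{v+i,n}$, for all $v$ and all distinct $i,n\in s\setminus v$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a single $\mu_v$ with $v\subsetneq s$ is replaced by $\mu'_v$, then the kernel becomes
\begin{equation}\label{eq:replace}
Q-\big(\bbE_{\mu'_v}\partial_vQ\big)\,Q_v,
\end{equation}
as one checks from its defining conditions. So the kernel is affine in each $\mu_v$, and the maximum is attained at one of the finitely many systems of point masses. By this finiteness and continuity in $\Lambda$, it suffices to treat a dense set of functionals. We may therefore assume that $\Lambda(Q_v)\ne0$ for all $v$ and all such systems.

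Take a maximizing system of point masses. Let $\sigma(v)$ be the sign of $\Lambda(Q_v)$ for $v\subsetneq s$, and let $\sigma(s)=1$. Maximality and~\eqref{eq:replace} give $\sigma(v)\partial_vQ\ge0$ everywhere. Define $a_v\in\{0,1\}^{s\setminus v}$ by
\[
(-1)^{a_{v,i}}=\sigma(v)\,\sigma(v+i).
\]
The derivative of $\sigma(v)\partial_vQ$ in direction $i$ is $\sigma(v)\partial_{v+i}Q$. It is nonnegative if $a_{v,i}=0$ and nonpositive if $a_{v,i}=1$. Hence $\sigma(v)\partial_vQ$ is smallest at $a_v$ and largest at $\one-a_v$, which gives~(a). For $v\subsetneq s$ its minimum is zero, because it vanishes at the original node. Thus $Q$ is also the kernel of $(\delta_{a_v})$. Finally, each side of~(b) says that $\sigma(v)\sigma(v+i)\sigma(v+n)\sigma(v+i+n)=-1$.
\qed
\end{proof}

The second lemma is an inequality for the edges leaving a family of sets.

\begin{lemma}\label{lem:cut}
Let $T$ be a set of size $m$, let $\Delta\subseteq T$, and let $\mU$ be any family of subsets of $T$. Put $\rho(v)=|\{i\in T\setminus v: v+i\notin\mU\}|$. Then
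\[
S(T,\Delta,\mU)\coloneqq\sum_{v\in\mU}E(|v|,|v\cap\Delta|)\,E(m-|v|,\rho(v))
\le E\big(m+1,|\Delta|+\ind\{\emptyset\in\mU\}\big).
\]
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being immediate. List $\Delta$ as $i_1,\dots,i_d$ in such a way that $\{i_r\}\in\mU$ exactly for $r\le c$, where $0\le c\le d$. Put
\[
T_r=T\setminus\{i_r\},\qquad \Delta_r=T\setminus\{i_1,\dots,i_r\},\qquad \mU_r=\{u\subseteq T_r:u+i_r\in\mU\}.
\]
If $i_r$ is the $q$-th element of $v\cap\Delta$ in this list, then $|v\cap\Delta_r|=|v|-q$. So for $v\ne\emptyset$, the recurrence~\eqref{eq:ent} reads
\[
E(|v|,|v\cap\Delta|)=\sum_{r:\,i_r\in v}E(|v|-1,|v\cap\Delta_r|).
\]
Moreover, $\rho(u+i_r)$ equals the value of $\rho$ at $u$ for the family $\mU_r$. Hence the nonempty sets contribute $\sum_rS(T_r,\Delta_r,\mU_r)$ to $S(T,\Delta,\mU)$. By induction, this is at most
\begin{equation}\label{eq:gap}
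\sum_{r=1}^{c}E(m,m+1-r)+\sum_{r=c+1}^{d}E(m,m-r).
\end{equation}
If $\emptyset\notin\mU$, we bound~\eqref{eq:gap} by $\sum_{r=1}^dE(m,m+1-r)=E(m+1,d)$. If $\emptyset\in\mU$, it contributes $E(m,\rho(\emptyset))\le E(m,m-c)$. This is the term missing between the two sums in~\eqref{eq:gap}, so the total is at most $\sum_{r=1}^{d+1}E(m,m+1-r)=E(m+1,d+1)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:kernel}]
We use induction on $k$. Applying Lemma~\ref{lem:ext} to $\Lambda(\Phi)=\pm(\Phi(x)-\Phi(y))$, we may assume that the system consists of point masses satisfying (a) and~(b). We choose a coordinate $n\in s$ as follows.
\begin{itemize}
\item If $d=k$, then by~(a) we may assume $y=a_\emptyset$ and $x=\one-y$. Take any $n$.
\item If $d<k$, take $n$ with $x_n=y_n$, and replace $a_\emptyset$ by $y$. This shifts $Q$ by a constant and preserves~(b) for all $v\ne\emptyset$.
\end{itemize}
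In both cases $Q(y)=0$. Put
\[
T=s\setminus\{n\},\qquad\Delta=\{i\in T:x_i\ne y_i\},\qquad\mU=\{v\subseteq T:a_{v,n}\ne x_n\}.
\]
Then $\emptyset\in\mU$ exactly when $d=k$. So (b) holds for every $v\in\mU$, and $d=|\Delta|+\ind\{\emptyset\in\mU\}$.

Let $\Phi$ be the function on $\{0,1\}^T$ obtained from $Q$ by fixing $b_n=x_n$. For $v\subseteq T$, let $a_v^-$ be $a_v$ with coordinate $n$ deleted. Since $\partial_vQ$ is affine in $b_n$ and vanishes at $a_v$,
\[
\partial_v\Phi(a_v^-)=(x_n-a_{v,n})\,\partial_{v+n}Q(a_v^-).
\]
Expanding $\Phi$ by~\eqref{eq:expand} in the marginal system on $T$, we obtain
\begin{equation}\label{eq:split}
|Q(x)|\le\sum_{v\in\mU}|Q_v(x)|\cdot|\partial_{v+n}Q(a_v^-)|.
\end{equation}

By (H1) and (H2), both factors are kernels on sets of size less than $k$. For $v\ne\emptyset$, the first vanishes at $y$, so by induction $|Q_v(x)|\le E(|v|,|v\cap\Delta|)$. For $v\ne T$, the second vanishes at $a_{v+n}$. By~(b), the points $a_v^-$ and $a_{v+n}$ differ in coordinate $i$ exactly when $v+i\notin\mU$. So by induction $|\partial_{v+n}Q(a_v^-)|\le E(k-1-|v|,\rho(v))$. In the two excluded cases the factor equals $1=E(0,0)$, and the same bounds hold.

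Now~\eqref{eq:split} and Lemma~\ref{lem:cut} give $|Q(x)|\le S(T,\Delta,\mU)\le E(k,d)$. The last claim of the theorem follows because every kernel has mean zero under $\mu_\emptyset$.
\qed
\end{proof}

\subsection{Robustness to data perturbation}

We measure a perturbation $\pX\to\ppX$ by the conditional distributions that enter Definition~\ref{def:ale}:
\begin{align*}
\varepsilon_s&=\int\dtv\big(p_{\bX_{\bar s}|\bX_s=\bz},\,p'_{\bX_{\bar s}|\bX_s=\bz}\big)\,d\bz,\\
\varepsilon_v&=\int\dtv\big(p_{\bX_{s\setminus v}|\bX_v=\bz_v},\,p'_{\bX_{s\setminus v}|\bX_v=\bz_v}\big)\,d\bz_v\qquad(v\subsetneq s).
\end{align*}
In particular, $\varepsilon_\emptyset=\dtv(p_{\bX_s},p'_{\bX_s})$.

\begin{theorem}\label{th:data}
If $|h|\le L$, then every \textbf{data perturbation} satisfies
\[
\big|\ale_s(\bx_s;f,\pX)-\ale_s(\bx_s;f,\ppX)\big|
\le L\Big(2E_k\,\varepsilon_s+\sum_{v\subsetneq s}E_{|v|}E_{k-|v|}\,\varepsilon_v\Big).
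\]
The right-hand side is at most $(2E_{k+1}+E_k)\,L\max_{v\subseteq s}\varepsilon_v$.
\end{theorem}
\begin{proof}
Let $Q,Q'$ be the kernels of two systems $\mu,\mu'$. Expanding $Q'-Q$ by~\eqref{eq:expand} in the system $\mu'$, we get
\begin{equation}\label{eq:diff}
Q'-Q=\sum_{v\subsetneq s}\big(\bbE_{\mu_v}\partial_vQ-\bbE_{\mu'_v}\partial_vQ\big)\,Q'_v .
\end{equation}
By Theorem~\ref{th:kernel}, (H1) and (H2), we have $|Q'_v|\le E_{|v|}$, and the values of $\partial_vQ$ lie in an interval of length $E_{k-|v|}$. Hence
\[
|Q'-Q|\le\sum_{v\subsetneq s}E_{|v|}E_{k-|v|}\,\dtv(\mu_v,\mu'_v).
\]
Apply this to the systems of $\pX$ and $\ppX$ at each $\bz$. Passing to indicators does not increase total variation, so $\dtv(\mu_v,\mu'_v)$ integrates to at most $\varepsilon_v$. By Lemma~\ref{lem:rep}, the change in ALE is the integral of $(\bar h'-\bar h)Q'+\bar h(Q'-Q)$. The first claim follows since $\|\bar h'-\bar h\|_1\le2L\varepsilon_s$, $|Q'|\le E_k$ and $|\bar h|\le L$. The second follows from~\eqref{eq:andre}.
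\qed
\end{proof}

For $k=1$, the term $2L\varepsilon_s$ corresponds to the bound of~\cite{source}, and the term $L\varepsilon_\emptyset$ accounts for the vertical shift of the curve.

\subsection{Robustness to model perturbation}

For a perturbation $f\to f'$, write $D(\bx_s)=\ale_s(\bx_s;f,\pX)-\ale_s(\bx_s;f',\pX)$.

\begin{theorem}\label{th:model}
Every \textbf{model perturbation} satisfies
\[
|D(\bx_s)|\le E_k\,\|\bar h-\bar h'\|_1\le E_k\,\|h-h'\|_\infty .
\]
If $\bx_s$ and $\by_s$ differ in $d$ coordinates, then $|D(\bx_s)-D(\by_s)|\le E(k,d)\,\|\bar h-\bar h'\|_1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rep} to $f-f'$ and use Theorem~\ref{th:kernel}. For the second claim, $\ind\{\bz\le\bx_s\}$ and $\ind\{\bz\le\by_s\}$ differ in at most $d$ coordinates.
\qed
\end{proof}

\begin{remark}
Theorem~\ref{th:model} also holds for the binned estimator of~\cite{apley} on any grid without empty cells. In Lemma~\ref{lem:rep}, replace features by their bin indices, $\pX$ by the empirical distribution, derivatives by differences, and integrals by sums. Then $\|\bar h\|_1$ is the sum over cells of the absolute value of the average $k$-fold difference of $f$. This version needs no smoothness and covers tree ensembles.
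\end{remark}

\begin{remark}
The partial dependence interaction $\sum_{v\subseteq s}(-1)^{k-|v|}\pd_v(\bx_v)$, where $\pd_v(\bx_v)=\bbE f(\bx_v,\bX_{\bar v})$, is the expected signed integral of $h(\cdot,\bX_{\bar s})$ over the box spanned by $\bX_s$ and $\bx_s$. So at every order it changes by at most $\|h-h'\|_\infty$ under a model perturbation, and by at most $2L\,\dtv(\pX,\ppX)$ under a data perturbation.
\end{remark}

If the features in $s$ are independent, then
\begin{equation}\label{eq:indep}
Q^{\bz}(b)=\prod_{j\in s}\big(b_j-\bbP(z_j\le X_j)\big),
\end{equation}
so $|D|\le\|\bar h-\bar h'\|_1$. Bounded dependence lies between the two extremes.

\begin{theorem}\label{th:weak}
Suppose that $1-\kappa\le p_{\bX_s}/q\le1+\kappa$ for some product density $q$ and some $0<\kappa<1$. With $R=(1+\kappa)/(1-\kappa)$, we have
\[
|D(\bx_s)|\le\big(1+\sqrt R/2\big)^k\sqrt{k!}\;\|\bar h-\bar h'\|_1 .
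\]
\end{theorem}
\begin{proof}
Fix $\bz\in(0,1)^s$. Let $\pi_j$ be the probability of $z_j\le X_j$ under $q$, and put $\psi_u=\prod_{j\in u}(b_j-\pi_j)$. Writing $Q^{\bz}=\sum_w\beta_w\psi_w$, we have $\beta_s=1$ and, for $v\subsetneq s$,
\begin{equation}\label{eq:beta}
\beta_v=-\sum_{\emptyset\ne u\subseteq s\setminus v}\beta_{v\cup u}\,\bbE_{\mu_v^{\bz}}\psi_u .
\end{equation}
The density of $\mu^{\bz}_v$ with respect to the product of the Bernoulli$(\pi_j)$ laws is at most $R$, so its variance is at most $R-1$. Under that product law the $\psi_u$ are orthogonal, with norms at most $2^{-|u|}$. Bessel's inequality gives $\sum_{u\ne\emptyset}4^{|u|}(\bbE_{\mu_v^{\bz}}\psi_u)^2\le R-1$.

We claim that $\beta_v^2\le m!\,(R/4)^m$, where $m=k-|v|$. By~\eqref{eq:beta}, the Cauchy--Schwarz inequality and induction on $m$,
\begin{align*}
\beta_v^2&\le(R-1)\sum_{r=1}^m\binom mr4^{-r}(m-r)!\,(R/4)^{m-r}\\
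&=m!\,(R/4)^m\,(R-1)\sum_{r=1}^m\frac{R^{-r}}{r!}\le m!\,(R/4)^m .
\end{align*}
As $|\psi_w|\le1$, we get $|Q^{\bz}|\le\sum_m\binom km\sqrt{m!}\,(\sqrt R/2)^m\le(1+\sqrt R/2)^k\sqrt{k!}$. Lemma~\ref{lem:rep} completes the proof.
\qed
\end{proof}

\section{Worst-case examples}\label{sec:examples}

We now prove the matching lower bounds. The distributions $\mu_v^{\bz}$ all come from one joint density, so we first show that this imposes no constraint on them in the limit.

\paragraph{Setup.} Let $s=\{1,\dots,k\}$, $N=2^k$ and $\iota(w)=\sum_{j\in w}2^{j-1}$. For small $\eta>0$, put $J_0=[0,\eta^N]$ and $J_1=[1-\eta^N,1]$. Given a system $\nu$, let $p_{\nu,\eta}$ be the density of $\bX_s$ generated as follows. Draw $w\subseteq s$ with probability proportional to $\eta^{\iota(w)}$, and draw $b\sim\nu_w$. Then draw the $X_j$ independently and uniformly, from $[0,1]$ if $j\in w$ and from $J_{b_j}$ otherwise. The component $w=s$ makes the density positive.

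\begin{lemma}\label{lem:realize}
As $\eta\to0$, the following hold.
\begin{enumerate}
\item[(i)] Under $p_{\nu,\eta}$, the effect $\ale_s$ of the model $\prod_{j\in s}x_j$ converges uniformly on $[0,1]^s$ to the kernel of $\nu$, viewed as a polynomial.
\item[(ii)] Suppose that $\nu_w$ and $\nu'_w$ have support exactly $\{\zero,\one\}$ for all $w\subsetneq s$. For $v\subsetneq s$, the laws of $\bX_{s\setminus v}$ given $\bX_v=\bz_v$ under $p_{\nu,\eta}$ and $p_{\nu',\eta}$ are within total variation $\dtv(\nu_v,\nu'_v)+O(\eta)$, uniformly in $\bz_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\bX_v=\bz_v$, the pair $(w,b)$ has probability proportional to
\[
\nu_w(b)\,\eta^{\iota(w)-N|v\setminus w|}\,\ind\{z_j\in J_{b_j}\text{ for all }j\in v\setminus w\}.
\]
(i) If no coordinate of $\bz$ lies in $J_0\cup J_1$, then only sets $w\supseteq v$ are possible, and $w=v$ has probability $1-O(\eta)$. In that event $\ind\{z_j\le X_j\}=b_j$ for $j\notin v$. So $\mu_v^{\bz}\to\nu_v$ for every $\bz\in(0,1)^s$. The kernel is a continuous and bounded function of the system. By Lemma~\ref{lem:rep} with $\bar h=1$, the effect converges uniformly to $\int Q(\ind\{\bz\le\bx_s\})\,d\bz=Q(\bx_s)$, where $Q$ is the kernel of $\nu$.

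(ii) The exponents of $\eta$ are distinct for distinct $w$, since they are distinct modulo $N$. So one set $w$ has conditional probability $1-O(\eta)$, and it is the same for $\nu$ and $\nu'$. As $w=v$ is always possible, this set either equals $v$ or does not contain $v$. In the first case, the two laws given $w$ are at distance $\dtv(\nu_v,\nu'_v)$. In the second, $\bz_v$ determines $b\in\{\zero,\one\}$, and the two laws given $w$ coincide.
\qed
\end{proof}

The \emph{alternating system} has point masses at $a_v=\zero$ for even $|v|$ and at $a_v=\one$ for odd $|v|$. On $\{0,1\}^m$, define $Z_m(b)=(-1)^{\binom m2}E(m,|b|)$, where $|b|$ is the number of ones.

\begin{lemma}\label{lem:zigzag}
The kernel of the alternating system is $Z_k$. For every $v\subsetneq s$,
\[
\partial_vZ_k(\one-a_v)\cdot Z_{|v|}(\one)=(-1)^{\binom k2}E_{|v|}E_{k-|v|}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:ent}, $\partial_iZ_m(b)=(-1)^{m-1}Z_{m-1}(\one-b)$. Iterating, with $m=k-|v|$, we find that $\partial_vZ_k(b)$ equals $Z_m(b)$ for even $|v|$ and $(-1)^mZ_m(\one-b)$ for odd $|v|$. This is $1$ for $v=s$, and it vanishes at $a_v$ otherwise. The sign of the displayed product has exponent $\binom m2+m|v|+\binom{|v|}2=\binom k2$.
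\qed
\end{proof}

\subsection{Robustness to data perturbation}

\begin{proposition}\label{pr:data}
If $p>k$, then no coefficient of an $\varepsilon_v$ in Theorem~\ref{th:data} can be lowered, and neither can the constant $2E_{k+1}+E_k$. This remains true if the integrals defining the $\varepsilon_v$ are replaced by suprema.
\end{proposition}
\begin{proof}
Fix numbers $e_v\ge0$ for $v\subseteq s$, and a small $\tau>0$. For $v\subsetneq s$, let $\nu_v$ and $\nu'_v$ put mass $\tau^2$ and $\tau^2+\tau e_v$, respectively, on $\one-a_v$, and the rest on the alternating node $a_v$. Both systems are within $O(\tau)$ of the alternating one. By~\eqref{eq:diff}, (H1) and Lemma~\ref{lem:zigzag}, their kernels satisfy
\[
Q'(\one)-Q(\one)=-(-1)^{\binom k2}\tau\sum_{v\subsetneq s}e_vE_{|v|}E_{k-|v|}+O(\tau^2).
\]
Give $\bX_s$ the densities $p_{\nu,\eta}$ and $p_{\nu',\eta}$. Let the other features be independent of each other and of $\bX_s$, and uniform except for $X_p$. Under $\pX$, let $X_p$ have a positive density with mean $1-\eta$. Under $\ppX$, replace $X_p$ by $1-X_p$ with probability $\tau e_s$. By Lemma~\ref{lem:realize}(ii), $\varepsilon_v\le\tau e_v+O(\eta)$ for all $v\subseteq s$, even with suprema.

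Take $f=L(2x_p-1)\prod_{j\in s}x_j$, so that $|h|\le L$. By Lemma~\ref{lem:realize}(i), as $\eta\to0$, the absolute change in $\ale_s(\one)$ tends to
\[
L\,\big|(1-2\tau e_s)Q'(\one)-Q(\one)\big|
=L\tau\Big(2E_ke_s+\sum_{v\subsetneq s}E_{|v|}E_{k-|v|}e_v\Big)+O(\tau^2).
\]
Let $\tau\to0$, taking either a single $e_v$ equal to $1$ and the others zero, or all $e_v$ equal to $1$.
\qed
\end{proof}

An adversary who is limited only by the fraction of observations changed can create the full amplification from independent data.

\begin{corollary}
Let $f=\prod_{j\in s}x_j$ and $\varepsilon>0$. There are a product density $\pX$ and a density $\ppX$ with $\dtv(\pX,\ppX)<\varepsilon$ such that $|\ale_s(\,\cdot\,;f,\pX)|\le2^{-k}$ everywhere, while
\[
\big|\ale_s(\one;f,\ppX)-\ale_s(\zero;f,\ppX)\big|>E_k-\varepsilon .
\]
\end{corollary}
\begin{proof}
Let the features outside $s$ be independent and uniform. Under $\pX$, let each $X_j$ with $j\in s$ be uniform on $J_0\cup J_1$ with probability $1-\eta$, and uniform on $[0,1]$ otherwise. By~\eqref{eq:indep}, the effect is $\prod_j(x_j-\frac12)$. Under $\ppX$, use $p_{\nu,\eta}$, where $\nu$ is the alternating system with $\nu_\emptyset$ replaced by the uniform distribution. By~\eqref{eq:replace}, its kernel is $Z_k$ plus a constant. Both laws of $\bX_s$ are within $O(\eta)$ of the uniform law on $(J_0\cup J_1)^k$. Now apply Lemma~\ref{lem:realize}(i).
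\qed
\end{proof}

\subsection{Robustness to model perturbation}

\begin{proposition}\label{pr:model}
The constants $E_k$ and $E(k,d)$ in Theorem~\ref{th:model} cannot be lowered, even if $\|\bar h-\bar h'\|_1$ is replaced by $\|h-h'\|_\infty$.
\end{proposition}
\begin{proof}
Take $f-f'=\prod_{j\in s}x_j$, so that both norms equal $1$. Use the density $p_{\nu,\eta}$ of the alternating system. By Lemmas~\ref{lem:realize} and~\ref{lem:zigzag}, $D\to Z_k$ as $\eta\to0$. Finally, $Z_k(\zero)=0$ and $|Z_k(b)|=E(k,|b|)$.
\qed
\end{proof}

These densities are very uneven. The growth remains faster than exponential for densities arbitrarily close to the uniform one, and the factor $\sqrt{k!}$ in Theorem~\ref{th:weak} is necessary.

\begin{proposition}\label{pr:weak}
For every $0<\kappa<1$ there are a density with $1-\kappa\le p_{\bX_s}\le1+\kappa$ and a model perturbation with $0\le f-f'\le1$ and $\|\bar h-\bar h'\|_1=1$, such that $|D(\one)|\ge(\kappa/4)^k\sqrt{k!}$.
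\end{proposition}
\begin{proof}
Let $M=(\frac12-\eta,\frac12+\eta)$, and let $\xi$ equal $-1$ to the left of $M$, $0$ on $M$, and $1$ to the right of $M$. Let $m(\bx_s)$ count the coordinates outside $M$. For signs $\omega_0,\dots,\omega_k$, put
\[
p_{\bX_s}(\bx_s)=1+\kappa\,\omega_{m(\bx_s)}\operatorname{sign}\sum_{j\in s}\xi(x_j),\qquad\operatorname{sign}0=0 .
\]
By the reflection $x_j\mapsto1-x_j$, this integrates to one, also when some of the coordinates are fixed in $M$. So as $\eta\to0$, uniformly in $\bz\in M^s$, the law $\mu_v^{\bz}$ tends to
\[
\mu_v(b)=2^{-m}(1+\kappa\,\omega_m\operatorname{sign}B_m),\qquad m=k-|v|,\quad B_m=\sum_{j\in s\setminus v}(2b_j-1).
\]
Take $f-f'=\prod_{j\in s}\phi(x_j)$, where $\phi$ is smooth and increases from $0$ to $1$ within $M$. Then $\bar h-\bar h'$ is a probability density on $M^s$, and $D(\one)\to Q(\one)$ for the kernel $Q$ of $\mu$.

Expand $Q$ as in~\eqref{eq:beta}, with $\pi_j=\frac12$. For $u\ne\emptyset$ we have $\bbE_{\mu_v}\psi_u=\kappa\omega_m\bbE[\psi_u\operatorname{sign}B_m]$, where the last expectation is over uniform $b$. Hence $\beta_v$ is multi-affine in $\omega_1,\dots,\omega_m$, and only terms with $|u|=1$ contribute to its coefficient of $\omega_1\cdots\omega_m$. Since $\sum_{j\in s\setminus v}\psi_{\{j\}}=B_m/2$, the coefficient of $\omega_1\cdots\omega_k$ in $Q(\one)$ is
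\[
(-1)^k\prod_{m=1}^k\frac\kappa2\,\bbE|B_m| .
\]
H\"older's inequality gives $\bbE|B_m|\ge(\bbE B_m^2)^{3/2}/(\bbE B_m^4)^{1/2}\ge\sqrt{m/3}$. The coefficient is the average of $\omega_1\cdots\omega_kQ(\one)$ over all signs. So some choice of signs gives $|Q(\one)|\ge(\kappa/\sqrt{12})^k\sqrt{k!}$, and the claim holds for small $\eta$.
\qed
\end{proof}

\section{Conclusion}

We determined the optimal robustness constants of accumulated local effects at every order. Main effects and pairwise interactions, the orders that are usually plotted, do not amplify model perturbations under any feature distribution. From the third order on, centering amplifies them in the worst case by the Euler number $E_k$. The higher terms of the ALE decomposition can therefore be factorially larger than the model they decompose.

\paragraph{Limitations and future work.} Our results concern the worst case, and we have not measured the amplification on real datasets. The kernel in Lemma~\ref{lem:rep} does not depend on the model, so it could be computed from binned data as a diagnostic. For densities close to a product, Theorem~\ref{th:weak} and Proposition~\ref{pr:weak} leave an exponential factor undetermined. We also do not know the growth rate for Gaussian copulas or log-concave distributions.

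\end{document}
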